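\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\LH}{\mathcal{L}(\mathcal{H})}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fZ}{\mathfrak{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[Operator valued mixtures and their projections]{Operator valued mixtures of kernels and universality of their scalar valued projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the families of positive definite kernels for which an operator valued mixture is universal as soon as its scalar valued projections are. We do the same for strict and integrally strict positive definiteness and for the differentiable universalities. The mixing measure is not required to have bounded variation, a Radon-Nikod\'ym decomposition or trace class values. For radial families the characterization is made explicit in terms of the supports of the spectral measures. In particular, we obtain a converse to Guella's theorem on universal scale mixtures, and we show that the smallest counterexample can have any dimension from two to infinity.
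\end{abstract}

\maketitle

\tableofcontents

\section{\textbf{Introduction}}

A kernel method can only learn functions that its reproducing kernel Hilbert space (RKHS) approximates. This leads to the notions of universal, $C_0$-universal and $C^q$-universal kernel, for which good scalar valued criteria are available \cite{MXZ}, \cite{SGS}, \cite{SFL}. When the target functions take values in a Hilbert space $\cH$, the kernel takes values in the space $\LH$ of bounded operators \cite{CMPY}, \cite{CDTU}. It is then natural to test a kernel $K$ on its \textbf{scalar valued projections}
$$
K_v(x,y):=\langle K(x,y)v,v\rangle,\qquad v\in\cH\setminus\{0\}.
$$
Universality passes from $K$ to every $K_v$, but in general it does not pass back.

Guella \cite{G20} studied this question for the mixtures
\begin{equation}\label{mix}
P(x,y)=\int_\Omega p_w(x,y)\,d\Lambda(w),
\end{equation}
where $(p_w)$ is a bounded continuous family of scalar valued positive definite kernels and $\Lambda$ is a nonnegative operator valued measure. The main theorem there \cite[Theorem 3.7]{G20} has two hypotheses:
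\begin{enumerate}
\item[$\circ$] every $p_w$ is universal;
\item[$\circ$] $\Lambda$ has bounded variation and a Bochner integrable density.
\end{enumerate}
Its conclusion is that $P$ is universal if and only if all $P_v$ are. There are versions for the related properties and for derivatives \cite[Theorem 4.10]{G20}, and applications to radial kernels $F(\|x-y\|)$ with $F(0)$ of trace class. In the other direction, \cite{G20} and \cite{G22} contain $2\times2$ counterexamples for several classical families. For strict positive definiteness, the projections suffice for matrix valued radial kernels in dimension at least two \cite{GM}, and the case of all translation invariant matrix valued kernels on an abelian group is decided in \cite{G22}.

We remove the second hypothesis and replace the first by a necessary and sufficient condition. Borrowing an expression of \cite{G20}, we call a family \textbf{well behaved} when the projections decide the question for every $\Lambda$.

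In Subsection \ref{sub:char} we characterize the well behaved families with a second countable parameter space by means of the null spaces of the $p_w$ (Theorem \ref{main}). Part of the statement is that any counterexample can be replaced by one whose measure is atomic and of trace class. We also prove the theorem of \cite{G20} for arbitrary measures and parameter spaces (Theorem \ref{suff}).

In Subsection \ref{sub:ti} we turn the characterization into conditions on the spectra $S_w$ of translation invariant kernels. For integrally strict positive definiteness, the property behind $C_0$-universality, the family is well behaved exactly when
$$
\Big\{\xi:\ \bigcup_{w:\ \xi\notin S_w}S_w\ \text{ is not dense}\Big\}
$$
is dense (Theorem \ref{c0}). For universality we prove a parallel criterion for all radial families and for all translation invariant families on the line (Theorem \ref{cc}). Its proof rests on a spectral synthesis argument.

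Subsection \ref{sub:dil} deals with the dilations $f(w(x-y))$ of a single kernel. For universality, the sufficient condition of \cite[Corollary 3.8]{G20} turns out to be necessary, unless no mixture is universal. For integrally strict positive definiteness it is not necessary, and there are exactly two further types of radial kernels. We also give families that are well behaved for $n\times n$ matrices but not for larger ones, and families that are well behaved for all matrices but not for operators.

Section \ref{sec:diff} treats derivatives and removes the trace class hypothesis from the radial theorems of \cite{G20}. The proofs are collected in Section \ref{sec:proofs}, and Appendix \ref{app} contains the facts we need about the integral \eqref{mix}.

\section{\textbf{Definitions}}\label{sec:def}

Throughout, $\cH\neq\{0\}$ is a separable complex Hilbert space, with inner product linear in the first variable, and $X$ and $\Omega$ are nonempty Hausdorff spaces. Radon measures are finite and inner regular with respect to compact sets. A kernel $K:X\times X\to\LH$ is \textbf{positive definite} if all finite sums $\sum_{i,j}\langle K(x_i,x_j)v_j,v_i\rangle$ are nonnegative. Its RKHS $\cH_K$ is generated by the functions $K(\cdot,y)v$. If $K$ is bounded, convergence in $\cH_K$ implies uniform convergence.

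\begin{defn}
A positive definite kernel $K$ is
\begin{enumerate}
\item[$\circ$] \textbf{universal} if $\cH_K\subset C(X,\cH)$ and its restrictions are dense in $C(\mathcal A,\cH)$ for every compact $\mathcal A\subset X$;
\item[$\circ$] \textbf{$C_0$-universal} if $X$ is locally compact and $\cH_K$ is a dense subspace of $C_0(X,\cH)$;
\item[$\circ$] \textbf{$C^q$-universal} (\textbf{$C_0^q$-universal}) if $X$ is open in $\R^m$ and $\cH_K$ is a dense subspace of $C^q(X,\cH)$ (of $C^q_0(X,\cH)$), for the locally uniform (uniform) convergence of all derivatives of order at most $q$.
\end{enumerate}
\end{defn}

We handle these properties together through their dual form. Let $\fM$ be one of three spaces of complex Radon measures on $X$: those of finite support, those of compact support, or all of them. It carries the total variation norm. Let $\fM(\cH)$ consist of the measures $d\eta=\phi\,d\rho$ with $0\le\rho\in\fM$ and $\phi\in L^1(\rho;\cH)$. After changing $\rho$ we may, and do, assume that $\phi$ is bounded. Put $\eta_v:=\langle\eta(\cdot),v\rangle\in\fM$. For a bounded positive definite kernel $K$ with continuous projections, put
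$$
K[\eta]:=\int_X\int_X\langle K(x,y)\phi(y),\phi(x)\rangle\,d\rho(x)\,d\rho(y).
$$
This is the squared norm of the functional $G\mapsto\int\langle G,d\eta\rangle$ on $\cH_K$.

We also fix a proper closed subspace $\fZ\subset\fM$, whose elements are called \textbf{trivial}. It is $\{0\}$ in all applications except those of Subsection \ref{sub:diff}. A measure $\eta\in\fM(\cH)$ is trivial if every $\eta_v$ is.

\begin{defn}
The kernel $K$ is \textbf{definite} if $K[\eta]>0$ for every nontrivial $\eta\in\fM(\cH)$.
\end{defn}

Suppose that $\fZ=\{0\}$ and $\cH_K\subset C(X,\cH)$. For measures of finite support, definite means \textbf{strictly positive definite}. For measures of compact support it is equivalent to universal. For all measures it means \textbf{integrally strictly positive definite}, and $K$ is $C_0$-universal if and only if it has this property and $\cH_K\subset C_0(X,\cH)$. The two equivalences are \cite[Theorem 3.3]{G20}; see also \cite[Theorem 11]{CMPY}. Since $K[v\mu]=K_v[\mu]$, the projections of a definite kernel are definite.

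\begin{defn}
A \textbf{family} is a continuous function $p:\Omega\times X\times X\to\C$ such that each $p_w=p(w,\cdot,\cdot)$ is positive definite and $h(w):=\sup_xp_w(x,x)<\infty$. It is \textbf{regular} if $\Omega$ is second countable and $h$ is locally bounded.

A function $\Lambda$ from the Borel sets of $\Omega$ to $\LH$ is an \textbf{admissible measure} if, for every $v\in\cH$, $\Lambda_v:=\langle\Lambda(\cdot)v,v\rangle$ is a nonnegative Radon measure and $\int h\,d\Lambda_v<\infty$.
\end{defn}

The integrability condition is automatic when $p$ is bounded. By Lemma \ref{dilation}, the weak integral \eqref{mix} defines a bounded positive definite kernel $P$ with $\cH_P\subset C(X,\cH)$.

\begin{defn}
A family is \textbf{well behaved on $\cH$} if, for every admissible measure with values in $\LH$,
\begin{equation}\label{wb}
P_v\text{ is definite for all }v\neq0\quad\Longrightarrow\quad P\text{ is definite}.
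\end{equation}
It is \textbf{well behaved} if this holds on every $\cH$. We specify $\fM$ by naming the corresponding property.
\end{defn}

\section{\textbf{Well behaved families of kernels}}\label{sec:wb}

We first give the general characterization, and then compute it for families on Euclidean spaces.

\subsection{\textbf{Characterization}}\label{sub:char}

For $w\in\Omega$ and $\mu\in\fM$ let
$$
N_w:=\{\nu\in\fM:\ p_w[\nu]=0\},\qquad A_\mu:=\{w\in\Omega:\ \mu\notin N_w\}.
$$
The set $N_w$ is the kernel of a continuous seminorm, so it is a closed subspace. The function $w\mapsto p_w[\mu]$ is continuous when $\mu$ has compact support, and in general it is the limit of a sequence of such functions. Thus $A_\mu$ is Borel. For a regular family $A_\mu$ is open, by dominated convergence. Since $P_v[\mu]=\int p_w[\mu]\,d\Lambda_v(w)$,
\begin{equation}\label{proj}
\text{all }P_v\text{ are definite}\iff\Lambda(A_\mu)\text{ is injective for all nontrivial }\mu .
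\end{equation}

For $\eta\in\fM(\cH)$ put $L_w(\eta):=\{v\in\cH:\ \eta_v\in N_w\}$. We call $\eta$ an \textbf{obstruction} if it is nontrivial and
$$
\sum_{w\in A_\mu}L_w(\eta)\quad\text{is dense in }\cH\text{ for every nontrivial }\mu\in\fM .
$$
A sum of subspaces means their linear span, and an empty sum is $\{0\}$. No measure on $\Omega$ enters this definition.

\begin{thm}\label{main}
For a regular family and a given $\cH$, the following are equivalent.
\begin{enumerate}
\item[(i)] The family is well behaved on $\cH$.
\item[(ii)] The implication \eqref{wb} holds for the admissible measures of the form $\sum_n\langle\cdot,u_n\rangle u_n\,\delta_{w_n}$ with $\sum_n\|u_n\|^2<\infty$.
\item[(iii)] There is no obstruction in $\fM(\cH)$.
\end{enumerate}
\end{thm}

The next result does not need regularity. The condition in its first item is of the kind that Longstaff \cite{Long} used to find rank one operators attached to a lattice of subspaces.

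\begin{thm}\label{suff}
Let $p$ be any family.
\begin{enumerate}
\item[(i)] Suppose that for each nontrivial $\nu\in\fM$ there is a nontrivial $\mu\in\fM$ such that $\nu$ is not in the closure of $\sum_{w\in A_\mu}N_w$. Then $p$ is well behaved.
\item[(ii)] If the spaces $N_w$ are totally ordered by inclusion, then $p$ is well behaved.
\item[(iii)] If every $p_w$ is definite, then $p$ is well behaved. In this case, for every admissible $\Lambda$, the kernel $P$ is definite if and only if $\Lambda(\Omega)$ is injective.
\end{enumerate}
\end{thm}

Item (iii) gives the equivalences of \cite[Theorem 3.7]{G20} without bounded variation and without a Radon-Nikod\'ym decomposition.

\subsection{\textbf{Translation invariant families}}\label{sub:ti}

For the rest of this section $X=\R^m$, $\fZ=\{0\}$, $\Omega$ is second countable and
$$
p_w(x,y)=\int_{\R^m}e^{i(x-y)\cdot\xi}\,d\tau_w(\xi),\qquad \tau_w\ge0 .
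$$
Such a family is regular, since $h(w)=p_w(0,0)$. The support $S_w$ of $\tau_w$ is the \textbf{spectrum} of $p_w$. With $\widehat\mu(\xi)=\int e^{-ix\cdot\xi}d\mu(x)$ we have $p_w[\mu]=\int|\widehat\mu|^2d\tau_w$. Hence, as in \cite{MXZ} and \cite{SFL},
$$
N_w=\{\mu\in\fM:\ \widehat\mu=0\text{ on }S_w\}.
$$

\begin{thm}\label{c0}
A translation invariant family is well behaved for integrally strict positive definiteness if and only if the set
$$
D:=\Big\{\xi\in\R^m:\ \bigcup\{S_w:\ \xi\notin S_w\}\text{ is not dense in }\R^m\Big\}
$$
is dense in $\R^m$.
\end{thm}

If the functions $p_w(\cdot,0)$ vanish at infinity, then $\cH_P\subset C_0(\R^m,\cH)$ by Lemma \ref{dilation}, and this is a statement about $C_0$-universality.

For universality, non-dense sets are replaced by zero sets of entire functions. For $a>0$ and $T\subset\R$ let
$$
\cP_a:=\{\widehat u:\ u\in C_c^\infty(-a,a)\},\qquad I_a(T):=\{G\in\cP_a:\ G=0\text{ on }T\}.
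$$
We call $T$ \textbf{$a$-thin} if $I_a(T)\neq\{0\}$, and \textbf{thin} if it is $a$-thin for some $a$. By \cite{BM} the thin sets are those of finite Beurling--Malliavin density, although the proofs do not use this.

\begin{thm}\label{cc}
Consider a translation invariant family, and suppose that $m=1$ or that every $p_w$ is radial. Let $T_w:=\{t\in\R:\ (t,0,\dots,0)\in S_w\}$. The family is well behaved for universality if and only if none of the sets
$$
D_a:=\Big\{t\in\R:\ \bigcup\{T_w:\ T_w\text{ is $a$-thin and }t\notin T_w\}\text{ is thin}\Big\},\qquad a>0,
$$
is thin.
\end{thm}

For example, if the $T_w$ are pairwise disjoint, the condition says that for each $a$ the union of the $a$-thin ones is thin. For nonradial families with $m\ge2$ we have an explicit universality criterion only in the case of dilations, treated below.

For radial families with $m\ge2$, strict positive definiteness needs no condition. Every nonconstant $p_w$ is strictly positive definite \cite{Sun}, so Theorem \ref{suff}(ii) applies, in agreement with \cite{GM}. On the line this fails. For $p_w(x,y)=\cos w(x-y)$, $w>0$, and $\eta=(\delta_0,\delta_1+\delta_{-1})$, the space $L_w(\eta)$ is spanned by $(-2\cos w,1)$. Every $A_\mu$ with $\mu\ne0$ contains an interval, so $\eta$ is an obstruction.

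\subsection{\textbf{Dilations of a single kernel}}\label{sub:dil}

\begin{thm}\label{dil}
Let $f(x-y)$ be a continuous positive definite kernel on $\R^m$ with spectrum $S$, and let $p_w(x,y)=f(w(x-y))$ for $w\in(0,\infty)$.
\begin{enumerate}
\item[(i)] The family is well behaved for universality if and only if either $f(x-y)$ is universal or a nonzero homogeneous polynomial vanishes on $S$. In the second case no mixture is universal.
\item[(ii)] Let $f$ be radial and nonconstant. The family is well behaved for integrally strict positive definiteness if and only if, for some $0<a\le b$, one of the following holds:
\begin{enumerate}
\item[(a)] $S=\R^m$;
\item[(b)] $\{\|\xi\|\le a\}\subset S\subset\{\|\xi\|\le b\}$;
\item[(c)] $\{\|\xi\|\ge b\}\subset S\setminus\{0\}\subset\{\|\xi\|\ge a\}$.
\end{enumerate}
In these cases $P$ is integrally strictly positive definite if and only if, respectively, $\Lambda((0,\infty))$, every $\Lambda((r,\infty))$, or every $\Lambda((0,r))$ is injective, where $r>0$.
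\end{enumerate}
\end{thm}

The cases covered by \cite[Corollary 3.8]{G20} are the first one in (i) and (a) in (ii). The two properties behave differently: if $S$ is an annulus, the family is well behaved for universality and is not for integrally strict positive definiteness.

The last result of this section shows that the dependence on $\cH$ in Theorem \ref{main} is real. As usual, $\Omega_m(\|x\|)$ denotes the mean of $e^{ix\cdot\xi}$ over the unit sphere of $\R^m$.

\begin{ex}\label{size}
Let $n\in\{1,2,\dots,\infty\}$. Take $n$ distinct radii $t_j>0$ with $\sum_j1/t_j<\infty$, summable weights $c_j>0$, and
$$
f(x)=\sum_{j}c_j\,\Omega_m(t_j\|x\|).
$$
The dilations of $f$ are well behaved on $\cH$ for universality if and only if $\dim\cH$ is finite and at most $n$.
\end{ex}

\section{\textbf{On differentiable mixtures}}\label{sec:diff}

We now show that the results of Section \ref{sec:wb} cover the differentiable universalities, and apply them to the classical radial kernels.

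\subsection{\textbf{Characterization of differentiable universality}}\label{sub:diff}

Let $U\subset\R^m$ be open and let $p$ be a family on $U$. Assume that the derivatives $\partial_1^\alpha\partial_2^\beta p$, $|\alpha|,|\beta|\le q$, are continuous on $\Omega\times U\times U$ and bounded for each fixed $w$. On $X=U\times\{\alpha:|\alpha|\le q\}$ define
$$
p^{(q)}_w((x,\alpha),(y,\beta)):=\partial_1^\alpha\partial_2^\beta p_w(x,y).
$$
Taking limits of difference quotients shows that these kernels are positive definite, so $p^{(q)}$ is a family. A measure on $X$ is a list $(\mu_\alpha)$ of measures on $U$. We declare it trivial if $\sum_\alpha\int\partial^\alpha g\,d\mu_\alpha=0$ for all $g\in C_0^q(U)$.

Let $P^{(q)}$ denote the mixture of $p^{(q)}$. As in \cite{G20}, we call $P$ \textbf{$C^q$-integrally strictly positive definite} if $P^{(q)}$ is definite with respect to all Radon measures.

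\begin{thm}\label{diff}
Let $\Lambda$ be admissible for $p^{(q)}$. Then $\cH_P\subset C^q(U,\cH)$, and:
\begin{enumerate}
\item[(i)] $P$ is $C^q$-universal if and only if $P^{(q)}$ is definite with respect to the measures of compact support. It is $C_0^q$-universal if and only if it is $C^q$-integrally strictly positive definite and $\cH_P\subset C^q_0(U,\cH)$.
\item[(ii)] Suppose that every $p_w$ is $C^q$-universal, or that every $p_w$ is $C^q$-integrally strictly positive definite. Then $P$ has the same property if and only if all $P_v$ have it, and if and only if $\Lambda(\Omega)$ is injective.
\end{enumerate}
\end{thm}

By (i), Theorems \ref{main} and \ref{suff} applied to $p^{(q)}$ are statements about the differentiable properties. Item (ii) extends the equivalences of \cite[Theorem 4.10]{G20} to all admissible measures.

\subsection{\textbf{Kernels on Euclidean spaces}}

For translation invariant kernels, derivatives impose no condition beyond smoothness. For the scalar valued case see \cite{SGS}.

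\begin{lem}\label{smooth}
Let $K$ be a translation invariant positive definite $\LH$ valued kernel on $\R^m$, with $K_v(\cdot,0)\in C^{2q}(\R^m)$ for every $v$. Then $\cH_K\subset C^q(\R^m,\cH)$. Moreover, $K$ is $C^q$-universal if and only if it is universal, and $C_0^q$-universal if and only if it is $C_0$-universal.
\end{lem}

\begin{thm}\label{radial}
Let $q\ge0$ and $F:[0,\infty)\to\LH$. Put $F_v(t)=\langle F(t)v,v\rangle$, and assume that each $x\mapsto F_v(\|x\|)$ belongs to $C^{2q}(\R^m)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] every $F_v(\|x-y\|)$ is positive definite on all Euclidean spaces;
\item[(b)] every $F_v$ is $\ell$-times completely monotone, that is, a mixture of the functions $(1-wt)_+^{\ell-1}$, $w\ge0$, where $\ell$ is a fixed integer with $m\le2\ell-3$;
\item[(c)] every $F_v(\|x-y\|)$ is positive definite on $\R^{m+1}$.
\end{enumerate}
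Then $K(x,y)=F(\|x-y\|)$ is positive definite on $\R^m$, $\cH_K\subset C^q(\R^m,\cH)$, and the following are equivalent:
\begin{enumerate}
\item[(i)] $K$ is strictly positive definite;
\item[(ii)] $K$ is $C^q$-universal;
\item[(iii)] $F_v$ is nonconstant for every $v\ne0$.
\end{enumerate}
In cases (a) and (b), $K$ is $C_0^q$-universal if and only if (iii) holds and every $F_v$ vanishes at infinity. In case (c), write $F_v(t)=\int_{[0,\infty)}\Omega_{m+1}(wt)\,d\Lambda_v(w)$. Then $K$ is $C_0^q$-universal if and only if, for every $v\neq0$, $F_v$ vanishes at infinity and $\Lambda_v$ has unbounded support.
\end{thm}

This removes the trace class assumptions from \cite[Theorems 3.9, 3.10, 3.12 and 4.12--4.14]{G20}. The last assertion has no counterpart there. As an illustration, let $T$ be any nonnegative self-adjoint operator. Then $e^{-\|x-y\|^2T}$ is $C_0$-universal if and only if $T$ is injective. Here $F(0)$ is the identity, and the mixing measure has unbounded variation whenever $T$ has infinite spectrum.

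\section{\textbf{Proofs}}\label{sec:proofs}

\subsection{\textbf{Section \ref{sec:wb}}}

The first lemma takes the place of the Radon-Nikod\'ym decomposition of $\Lambda$.

\begin{lem}\label{key}
Let $\Lambda$ be admissible, and let $\eta\in\fM(\cH)$ satisfy $P[\eta]=0$. Let $E$ be the closure of $\{\eta_v:v\in\cH\}$ in $\fM$. For a Borel set $A\subset\Omega$, let $E(A)$ be the closure of $\sum_{w\in A}(E\cap N_w)$. Then
$$
\eta_{\Lambda(A)v}\in E(A),\qquad v\in\cH .
$$
In particular, $E=E(A)$ if $\Lambda(A)$ is injective.
\end{lem}

\begin{proof}
Write $d\eta=\phi\,d\rho$ with $\phi$ bounded. Take $\sigma$ and $V$ from Lemma \ref{dilation}, and denote the points of $\Omega\times\N$ by $\omega=(w,j)$. Let $M\subset L^2(\rho)$ be the closed span of the functions $\langle\phi(\cdot),v\rangle$. Then $\phi\in M\otimes\cH$, so
$$
\psi:=(I\otimes V)\phi\in M\otimes L^2(\sigma)=L^2(\sigma;M)\subset L^2(\rho\times\sigma).
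$$
We have $\psi(x,\cdot)=V\phi(x)$ for almost every $x$. For almost every $\omega$, the measure $d\kappa_\omega:=\psi(\cdot,\omega)\,d\rho$ belongs to $E$. By Fubini's theorem,
\begin{align*}
0=P[\eta]&=\int\!\!\int\!\!\int p_w(x,y)\psi(y,\omega)\overline{\psi(x,\omega)}\,d\sigma(\omega)\,d\rho(x)\,d\rho(y)\\
&=\int p_w[\kappa_\omega]\,d\sigma(\omega).
\end{align*}
The triple integral converges absolutely, because $|p_w|\le h(w)$ and $\int h|V\phi(x)|^2d\sigma\le C\|\phi(x)\|^2$. As for measurability, the measures are carried by $\sigma$-compact sets, and a continuous function on a product of compact spaces is measurable for the product $\sigma$-algebra by the Stone--Weierstrass theorem.

It follows that $\kappa_\omega\in E\cap N_w$ for almost every $\omega$. Now
$$
\langle\phi(x),\Lambda(A)v\rangle=\int_{A\times\N}\psi(x,\omega)\overline{Vv(\omega)}\,d\sigma(\omega).
$$
As a function of $x$, the right side is a Bochner integral in $L^2(\rho)$. Its integrand lies almost everywhere in the closed subspace $\{g:\ g\,d\rho\in E(A)\}$, and hence so does the integral. The last assertion holds because an injective self-adjoint operator has dense range.
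\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Clearly (i) implies (ii).

(ii)$\Rightarrow$(iii). Suppose that $\eta$ is an obstruction. The set $\{(w,u):u\in L_w(\eta)\}$ is a subspace of the second countable space $\Omega\times\cH$, so it contains a dense sequence $(w_n,z_n)$. Choose positive multiples $u_n$ of $z_n$ with $\sum_n(1+h(w_n))\|u_n\|^2<\infty$. The measure $\Lambda=\sum_n\langle\cdot,u_n\rangle u_n\delta_{w_n}$ is admissible, and
$$
P[\eta]=\sum_np_{w_n}[\eta_{u_n}]=0 .
$$
So $P$ is not definite. Let $\mu$ be nontrivial and $\Lambda(A_\mu)v=0$. Then $v\perp z_n$ whenever $w_n\in A_\mu$. As $A_\mu$ is open, density gives $v\perp L_w(\eta)$ for all $w\in A_\mu$, and so $v=0$. By \eqref{proj} all $P_v$ are definite, and (ii) fails.

(iii)$\Rightarrow$(i). Suppose that $\Lambda$ is admissible, that all $P_v$ are definite and that $P[\eta]=0$ for a nontrivial $\eta$. We construct an obstruction, using the notation of Lemma \ref{key}.

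If $\dim\cH<\infty$, then $v\mapsto\eta_v$ maps $\cH$ onto $E$, and $E=\sum_{w\in A_\mu}(E\cap N_w)$ for every nontrivial $\mu$. The set $A_\mu$ is nonempty by \eqref{proj}, and each $L_w(\eta)$ contains the kernel of this map. So $\eta$ itself is an obstruction.

If $\dim\cH=\infty$, the lemma gives density only in the total variation norm. To obtain density in a Hilbert norm we add coordinates to $\eta$. Fix a countable base $\mathcal B$ of $\Omega$ and a countable dense set $\cH_0\subset\cH$. We claim that there is a sequence $(\nu_n)$ in $E$, with $\|\nu_n\|\le2^{-n}$, satisfying the following requirements.
\begin{enumerate}
\item[(1)] For all $B\in\mathcal B$, $v\in\cH_0$ and $j\ge1$, there is $n$ such that $\eta_{\Lambda(B)v}-\nu_n/j$ is a finite linear combination of terms $\nu_i$ lying in $\bigcup_{w\in B}N_w$.
\item[(2)] For all $i,j\ge1$, there are $n$ and $u\in\cH$ such that $\nu_i-\nu_n/j=\eta_u$.
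\end{enumerate}
There are countably many requirements. List them so that those of type (2) for the index $i$ come after the $i$th place. We meet them one at a time, each time defining finitely many new terms, and at least one. Let $n$ be the first unused index.

For a requirement of type (1), Lemma \ref{key} gives $\kappa_1,\dots,\kappa_s\in E\cap\bigcup_{w\in B}N_w$ with
$$
\Big\|\eta_{\Lambda(B)v}-\sum_k\kappa_k\Big\|\le2^{-n}/j .
$$
Let $\nu_n$ be $j$ times this difference, and let $\nu_{n+1},\dots,\nu_{n+s}$ be sufficiently small positive multiples of the $\kappa_k$. For a requirement of type (2), choose $u$ with $\|\nu_i-\eta_u\|\le2^{-n}/j$ and put $\nu_n=j(\nu_i-\eta_u)$. This proves the claim.

The $\nu_n$ are absolutely continuous with respect to $\rho$ and have summable norms. Therefore $\tilde\eta:=(\eta,(\nu_n)_n)$ is a nontrivial element of $\fM(\cH\oplus\ell^2)$. If $(e_n)$ is the standard basis of $\ell^2$, then $\tilde\eta_{e_n}=\nu_n$, while $\tilde\eta_u=\eta_u$ for $u\in\cH$.

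Fix a nontrivial $\mu$ and let $L$ be the closure of $\sum_{w\in A_\mu}L_w(\tilde\eta)$. Since $A_\mu\ne\emptyset$, the space $L$ contains every $z$ with $\tilde\eta_z=0$. Let $B\in\mathcal B$ be contained in $A_\mu$ and let $v\in\cH_0$. By (1), for each $j$ there is $n$ with $\Lambda(B)v-e_n/j\in L$. Hence $\Lambda(B)v\in L$.

If $u\in\cH$ is orthogonal to all these vectors, then $\Lambda_u(B)=0$ for all such $B$. These countably many sets cover the open set $A_\mu$, so $\Lambda_u(A_\mu)=0$, and $u=0$ by \eqref{proj}. Thus $\cH\subset L$. By (2), for all $i$ and $j$ there is now an $n$ with $e_i-e_n/j\in L$, so $e_i\in L$. We conclude that $L=\cH\oplus\ell^2$. Hence $\tilde\eta$ is an obstruction, and a unitary map from $\cH\oplus\ell^2$ onto $\cH$ carries it to an obstruction in $\fM(\cH)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{suff}}]
(i) Suppose that all $P_v$ are definite and $P[\eta]=0$. By \eqref{proj} and Lemma \ref{key}, each $\eta_v$ lies in the closure of $\sum_{w\in A_\mu}N_w$ for every nontrivial $\mu$. By hypothesis $\eta_v$ is trivial.

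(ii) Let $\nu$ be nontrivial. If $N_w\subset\fZ$ for all $w\in A_\nu$, then $\mu=\nu$ satisfies the condition in (i). Otherwise choose $w_0\in A_\nu$ and a nontrivial $\mu\in N_{w_0}$. For $w\in A_\mu$ we have $N_{w_0}\not\subset N_w$, so $N_w\subset N_{w_0}$. The space $N_{w_0}$ is closed and does not contain $\nu$, so the condition holds again.

(iii) Here $N_w\subset\fZ$ for all $w$, so (i) applies. Also $A_\mu=\Omega$ for all nontrivial $\mu$, and \eqref{proj} gives the last assertion.
\end{proof}

All our obstructions on $\R^m$ come from the next lemma. We identify a function $g$ with the measure $g\,dx$.

\begin{lem}\label{build}
Let $p$ be a regular family on $\R^m$ and $\fZ=\{0\}$. Let $Y\neq\{0\}$ be a separable inner product space of continuous functions such that
\begin{enumerate}
\item[$\circ$] $|g(x)|\le b(x)\|g\|_Y$ for all $g$ and $x$, where $b:\R^m\to[0,\infty)$ and $b\,dx\in\fM$;
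\item[$\circ$] $\sum_{w\in A_\mu}(Y\cap N_w)$ is dense in $Y$ for every nonzero $\mu\in\fM$.
\end{enumerate}
Then $p$ is not well behaved on any $\cH$ whose dimension is at least that of the completion of $Y$.
\end{lem}

\begin{proof}
Let $\cH'$ be the completion of $\{\overline g:g\in Y\}$ with the norm $\|\overline g\|=\|g\|_Y$. By the Riesz theorem there is $\phi(x)\in\cH'$ with $\langle\phi(x),\overline g\rangle=g(x)$ and $\|\phi(x)\|\le b(x)$. The function $\phi$ is weakly measurable, so $d\eta=\phi\,dx$ belongs to $\fM(\cH')$. Since $\eta_{\overline g}=g$, it is an obstruction. It remains one in any $\cH\supset\cH'$, because every $L_w(\eta)$ contains $\cH\ominus\cH'$ and the sets $A_\mu$ are nonempty. Now apply Theorem \ref{main}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{c0}}]
Suppose that $D$ is dense, and let $\nu\ne0$. Choose $\xi\in D$ with $\widehat\nu(\xi)\neq0$. There is an open ball $B$ disjoint from every $S_w$ that omits $\xi$. Take $\mu$ with $0\ne\widehat\mu\in C_c^\infty(B)$. If $w\in A_\mu$, then $S_w$ meets $B$, so $\xi\in S_w$. Hence the Fourier transform of every measure in the closure of $\sum_{w\in A_\mu}N_w$ vanishes at $\xi$, and Theorem \ref{suff}(i) applies.

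Conversely, let $O$ be an open ball disjoint from $D$. Let $Y$ be the space of Schwartz functions $g$ with $\widehat g\in C_c^\infty(O)$, normed by the $L^2$ Sobolev norm of order $m+1$ of $\widehat g$. Integration by parts gives $|g(x)|\le C(1+\|x\|)^{-m-1}\|g\|_Y$.

Let $\mu\ne0$ and $\xi\in O$. The union of the spectra that omit $\xi$ is dense, so it meets the open set $\{\widehat\mu\neq0\}$. Thus $\xi\notin S_w$ for some $w\in A_\mu$. In other words, the open sets $O\setminus S_w$, $w\in A_\mu$, cover $O$. A smooth partition of unity on the support of $\widehat g$ writes any $g\in Y$ as a finite sum of elements of the spaces $Y\cap N_w$, $w\in A_\mu$. Lemma \ref{build} concludes the proof.
\end{proof}

Before proving Theorem \ref{cc}, we recall some facts on entire functions; see \cite{Boas} and \cite{Levin}. We have $\cP_a\cP_b\subset\cP_{a+b}$. If $G\in\cP_a$ vanishes at $s\in\C$, then $G/(z-s)\in\cP_a$. Moreover:
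\begin{enumerate}
\item[(E1)] (Lindel\"of) An entire quotient of two functions of exponential type has exponential type.
\item[(E2)] (Phragm\'en--Lindel\"of) A function of exponential type that is bounded on the sides of an angle of opening less than $\pi$ is bounded inside it. A function of exponential type $c$ that is bounded by $1$ on $\R$ is bounded by $e^{c|\operatorname{Im}z|}$.
\item[(E3)] (Ahlfors--Heins) If $u\in C_c^\infty(\R)$ and $[-c,c]$ is the convex hull of its support, then $r^{-1}\log|\widehat u(re^{i\theta})|\to c|\sin\theta|$ as $r\to\infty$, for almost every $\theta$.
\end{enumerate}
We give $\cP_a$ the norm
\begin{equation}\label{norm}
\|G\|^2:=\int_\R|G(t)|^2(1+t^2)^m\,dt .
\end{equation}

The next lemma is a form of spectral synthesis on an interval, in the line of Schwartz \cite{Sch}, Aleman, Baranov and Belov \cite{ABB} and Abuzyarova \cite{Abu}. The divided difference in its proof is a classical device of that theory. We prove directly the version we need.

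\begin{lem}\label{synth}
Let $(Z_i)$ be a nonempty collection of $a$-thin subsets of $\R$, and let $Z=\bigcap_iZ_i$. Then $\sum_iI_{2a}(Z_i)$ is dense in $I_{2a}(Z)$.
\end{lem}

\begin{proof}
Let $\Phi(G)=\int_\R Gk\,dt$, with $\int|k|^2(1+t^2)^{-m}dt<\infty$, vanish on every $I_{2a}(Z_i)$. Fix $G\in I_{2a}(Z)$. We must show that $\Phi(G)=0$. Let $Z_0$ be one of the sets.

\emph{Step 1. If $s\in\C\setminus Z$, then $\Phi$ vanishes on $I_{2a}(Z_0\setminus\{s\})$.}
Choose $i$ with $s\notin Z_i$. Dividing nonzero elements of $I_a(Z_0)$ and $I_a(Z_i)$ by powers of $z-s$, we find $F_0\in I_a(Z_0\setminus\{s\})$ and $F_1\in I_a(Z_i)$ with $F_0(s)=F_1(s)=1$. For $J\in I_{2a}(Z_0\setminus\{s\})$,
$$
J=\big(J-J(s)F_0F_1\big)+J(s)F_0F_1\in I_{2a}(Z_0)+I_{2a}(Z_i).
$$

\emph{Step 2. An auxiliary function.}
Choose $a<b<c<2a$ with $G\in\cP_b$, and take $0\neq u\in C_c^\infty(-a,a)$ with $\widehat u\in I_a(Z_0)$. Add the translate of $u$ whose support begins at $-c$ to the translate whose support ends at $c$. Each support has diameter less than $2c$, so the support of the sum has convex hull $[-c,c]$. Let $F\in I_{2a}(Z_0)$ be its Fourier transform. By (E3),
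\begin{equation}\label{ray}
G(\zeta)/F(\zeta)\to0\quad\text{along almost every ray from the origin.}
\end{equation}
For $J\in\cP_{2a}$ and $\zeta\in\C$ put
$$
\Gamma_J(\zeta):=\Phi\left(\frac{J(z)F(\zeta)-F(z)J(\zeta)}{z-\zeta}\right),
$$
where $\Phi$ acts in $z$. If $R\in\cP_{2a}$ and $R(\zeta)=0$, the maximum principle on $|z-\zeta|\le1$ gives
\begin{equation}\label{div}
\|R/(z-\zeta)\|\le\|R\|+C(1+|\zeta|)^m\max_{|z-\zeta|=1}|R(z)|.
\end{equation}
The integrand defining $\Gamma_J$ is entire in $\zeta$. So \eqref{div} and Morera's theorem show that $\Gamma_J$ is entire and of exponential type. Applied to $R=J-FJ(\zeta)/F(\zeta)$, the same estimate shows that $\Gamma_J/F$ is bounded near every point at which $J/F$ is holomorphic.

\emph{Step 3. The function $\Psi:=\Gamma_G/F$ is entire.}
Let $s$ be a pole of $G/F$ of order $n$, and put $J_j=F/(z-s)^j$ for $1\le j\le n$. These functions lie in $I_{2a}(Z_0\setminus\{s\})$. If $s\notin Z$, then $\Phi(J_j)=0$ by Step 1. If $s\in Z$, then $G(s)=0$, so $F$ vanishes at $s$ to order greater than $n$. In that case $J_j\in I_{2a}(Z_0)$, and again $\Phi(J_j)=0$. The identity
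$$
\frac{(z-s)^{-j}-(\zeta-s)^{-j}}{z-\zeta}=-\sum_{i=1}^j(z-s)^{-i}(\zeta-s)^{i-j-1}
$$
now gives $\Gamma_{J_j}=0$. Subtract from $G$ a linear combination of the $J_j$, so that the difference $J$ has $J/F$ holomorphic at $s$. Then $\Psi=\Gamma_J/F$ is bounded near $s$. So all singularities of $\Psi$ are removable.

\emph{Step 4. Conclusion.}
By (E1), $\Psi$ has exponential type. For nonreal $\zeta$ with $F(\zeta)\neq0$,
$$
\Psi(\zeta)=\int_\R\frac{G(t)k(t)}{t-\zeta}\,dt-\frac{G(\zeta)}{F(\zeta)}\int_\R\frac{F(t)k(t)}{t-\zeta}\,dt .
$$
Both $Gk$ and $Fk$ are integrable. By \eqref{ray} and dominated convergence, $\zeta\Psi(\zeta)\to-\Phi(G)$ along almost every ray. Four such rays can be chosen to divide the plane into angles of opening less than $\pi$. By (E2), $\Psi$ is bounded, hence constant. It tends to $0$ along these rays, so $\Psi=0$ and $\Phi(G)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{cc}}]
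We first pass between measures on $\R^m$ and functions of one variable. When $m\ge2$, the sets $T_w$ and $D_a$ are symmetric about $0$, and $t\theta\in S_w$ if and only if $t\in T_w$, for every unit vector $\theta$. When $m=1$ we use only $\theta=1$.

Let $\mu\neq0$ have compact support in the open ball of radius $a$ about $0$. Choose $\theta$ such that $t\mapsto\widehat\mu(t\theta)$ is not identically zero. Multiplying this function by the Fourier transform of a sufficiently narrow bump function, we obtain $0\ne G_\mu\in\cP_a$ such that
\begin{equation}\label{line}
\mu\in N_w\quad\Longrightarrow\quad G_\mu=0\text{ on }T_w .
\end{equation}

In the other direction, let $G\in\cP_a$, with $G$ even if $m\ge2$. Let $G^\sharp$ be the function on $\R^m$ whose Fourier transform is $G$ if $m=1$, and $G(\|\xi\|)$ if $m\ge2$. In the latter case $G(\sqrt{z\cdot z})$ is entire on $\C^m$, and $|\operatorname{Im}\sqrt{z\cdot z}|\le\|\operatorname{Im}z\|$. By the Paley--Wiener theorem, $G^\sharp$ is smooth and supported in the closed ball of radius $a$. The Cauchy--Schwarz inequality gives $\sup|G^\sharp|\le C\|G\|$ for the norm \eqref{norm}. If $G=0$ on $T_w$, then $G^\sharp\in N_w$. Note also that if $G\ne0$ vanishes on a set, then so does the nonzero even function $G(z)G(-z)\in\cP_{2a}$.

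\emph{Sufficiency.} Suppose that all $P_v$ are universal, but $P[\eta]=0$ for some $\eta\neq0$ of compact support. We show that some $D_a$ is thin. Choose $a$ so that $\eta$ is supported in the open ball of radius $a$. The same is then true of every element of the space $E$ of Lemma \ref{key}.

Let $t\in D_a$. The union in the definition of $D_a$ is thin. Hence there is a nonzero $\mu=G^\sharp$ that lies in $N_w$ whenever $T_w$ is $a$-thin and omits $t$. Suppose that $w\in A_\mu$ and $E\cap N_w\ne\{0\}$. Then $T_w$ is $a$-thin by \eqref{line}, and so $t\in T_w$. Since $E=E(A_\mu)$, it follows that $\widehat\nu(t\theta)=0$ for every $\nu\in E$ and every $\theta$. Thus $G_\nu$ vanishes on $D_a$ for any nonzero $\nu\in E$, and $D_a$ is thin.

\emph{Necessity.} Suppose that some $D_a$ is thin. The sets $D_a$ decrease as $a$ grows, so we may assume that $D_a$ is $a$-thin. Let $Y$ be the space of all $G^\sharp$ with $G\in I_{4a}(D_a)$, where $G$ is even if $m\ge2$, normed by $\|G\|$. It is nonzero and satisfies the first condition of Lemma \ref{build}.

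Let $\mu\ne0$ have compact support, and put $W=\{w\in A_\mu:\ T_w\text{ is $a$-thin}\}$. Suppose that $t\in T_w$ for all $w\in W$. Then every $a$-thin $T_w$ that omits $t$ has $\mu\in N_w$, so it lies in the zero set of $G_\mu$. Therefore $t\in D_a$. As $D_a\ne\R$, this shows that $W\ne\emptyset$ and
$$
\bigcap_{w\in W}(T_w\cup D_a)=D_a .
$$
Each of the sets $T_w\cup D_a$, $w\in W$, is $2a$-thin. By Lemma \ref{synth}, $\sum_{w\in W}I_{4a}(T_w\cup D_a)$ is dense in $I_{4a}(D_a)$. When $m\ge2$ all these sets are symmetric, and taking even parts gives the same density among even functions. This is the second condition of Lemma \ref{build}, so the family is not well behaved.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{dil}}]
Here $S_w=wS$.

(i) If $f(x-y)$ is universal, so is every $p_w$, and Theorem \ref{suff}(iii) applies. If a nonzero homogeneous polynomial $Q$ vanishes on $S$, define $\mu$ by $\widehat\mu=Q\widehat\chi$, where $0\neq\chi\in C_c^\infty(\R^m)$. Then $A_\mu=\emptyset$, so no $P_v$ is universal and \eqref{wb} holds vacuously.

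Suppose that neither case occurs, and let $\mu\neq0$ have compact support. Some homogeneous term of the Taylor series of $\widehat\mu$ is nonzero at some $\xi\in S$. The entire function $w\mapsto\widehat\mu(w\xi)$ is then nonzero, so
\begin{equation}\label{cofinite}
[1,2]\setminus A_\mu\ \text{ is finite}.
\end{equation}
Since $f(x-y)$ is not universal, convolving a nonzero element of $N_1$ with a bump function gives $0\ne g\in C_c^\infty(\R^m)$ with $\widehat g=0$ on $S$. The function $g_w(x)=g(wx)$ belongs to $N_w$. Let $Y$ be the span of the $g_w$, $1\le w\le2$, with the $L^2$ Sobolev norm of order $m$. Its elements are supported in a fixed ball, and its norm dominates a multiple of the supremum norm. The map $w\mapsto g_w$ is continuous into $Y$, so by \eqref{cofinite} Lemma \ref{build} applies.

(ii) Let $\Sigma=\{\log\|\xi\|:\ \xi\in S\setminus\{0\}\}$, which is nonempty. Let $\xi\ne0$ and $s=\log\|\xi\|$. By rotation invariance, $\xi\in D$ if and only if there is a nonempty open interval $I$ such that every translate of $\Sigma$ that meets $I$ contains $s$. This means that $\Sigma+(s-I)\subset\Sigma$. The existence of such an $I$ does not depend on $s$. By Theorem \ref{c0}, the family is therefore well behaved if and only if the additive semigroup
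$$
\{d\in\R:\ \Sigma+d\subset\Sigma\}
$$
has an interior point.

A semigroup with an interior point contains a half line. If it contains a right half line, then either $\Sigma=\R$, or $\Sigma$ is bounded below and contains a right half line. The case of a left half line is symmetric. These alternatives are (a), (c) and (b). Conversely, in each of the three cases the semigroup contains a half line.

It remains to evaluate \eqref{proj}. In case (a), $A_\mu=(0,\infty)$ for all $\mu\ne0$. In case (b), every such $A_\mu$ contains an interval $(r,\infty)$, while $A_\mu\subset(r,\infty)$ if $\widehat\mu$ is supported in $\{\|\xi\|>br\}$. In case (c), every such $A_\mu$ contains an interval $(0,r)$, while $A_\mu\subset(0,r)$ if $\widehat\mu$ is supported in $\{0<\|\xi\|<ar\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{size}}]
The spectrum $S$ is the union of the spheres of radii $t_j$. We begin with a claim.

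\emph{Let $\Delta\neq0$ be entire, of exponential type and bounded on $\R$. Then there is a nonzero $\mu$ of compact support that lies in $N_w$ for every positive zero $w$ of $\Delta$.}

Let $k$ be the order of $\Delta$ at $0$, and normalize $\Delta_0(z)=cz^{-2k}\Delta(z)\Delta(-z)$ by $\Delta_0(0)=1$. This function is even and bounded on $\R$, so $|\Delta_0(t)|\le e^{C\min(t^2,1)}$. Also $|\sin t/t|\le e^{-c'\min(t^2,1)}$ for some $c'>0$. Hence $\Delta_1(z)=\Delta_0(z)(\sin z/z)^N$ is bounded by $1$ on $\R$ when $N$ is large. By (E2), $|\Delta_1(z)|\le e^{a|\operatorname{Im}z|}$ for some $a$.

Since $\sum1/t_j<\infty$, the product $\prod_j\Delta_1(z/t_j)$ converges locally uniformly. It is even, equals $1$ at $0$ and is bounded by $\exp(a|\operatorname{Im}z|\sum_j1/t_j)$. Let $G$ be this product times a nonzero even element of $\cP_1$. Then $G$ lies in some $\cP_b$, and $G(\pm wt_j)=0$ whenever $w>0$ and $\Delta(w)=0$. The measure $\mu=G^\sharp$, defined in the proof of Theorem \ref{cc}, proves the claim.

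With $\Delta(z)=\sin\pi z$, the claim shows that $f(x-y)$ is not universal. No nonzero homogeneous polynomial vanishes on $S$. By the proof of Theorem \ref{dil}(i), property \eqref{cofinite} holds and the family is not well behaved when $\dim\cH=\infty$.

Next let $n<\infty$, and fix $0\ne\chi\in C_c^\infty(\R^m)$. Let $Y$ consist of the functions with Fourier transform $R(\|\xi\|^2)\widehat\chi(\xi)$, where $R$ is a polynomial of degree at most $n$. The polynomial $R_w(s)=\prod_j(s-w^2t_j^2)$ gives an element of $Y\cap N_w$. Its coefficient of $s^{n-k}$ is a nonzero constant times $w^{2k}$. By the Vandermonde determinant, any $n+1$ distinct values of $w$ give a basis of $Y$. By \eqref{cofinite} and Lemma \ref{build}, the family is not well behaved when $\dim\cH\ge n+1$.

Finally let $\dim\cH$ be finite and at most $n$. Suppose that all $P_v$ are universal and $P[\eta]=0$ with $\eta\ne0$. The space $E$ of Lemma \ref{key} has a finite dimension $d$, with $1\le d\le n$. Choose a basis $\nu_1,\dots,\nu_d$ adapted to the filtration of $E$ by the order of vanishing of $\widehat\nu$ at $0$. Then the lowest homogeneous Taylor terms $Q_i$ of the $\widehat{\nu_i}$ are linearly independent.

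They remain independent as functions on $S$. Indeed, let a linear combination $Q$ vanish on $S$, and let $\theta$ be a unit vector. The polynomial $t\mapsto Q(t\theta)$ has at most $d$ terms and at least $d$ positive zeros. Descartes' rule of signs, applied to its real and imaginary parts, shows that it is zero.

So there are $\xi_1,\dots,\xi_d\in S$ with $\det[Q_i(\xi_k)]\neq0$. The function
$$
\Delta(w):=\det[\widehat{\nu_i}(w\xi_k)]=w^{\sum_i\deg Q_i}\big(\det[Q_i(\xi_k)]+O(w)\big)
$$
satisfies the hypotheses of the claim, and it vanishes at $w$ whenever $E\cap N_w\ne\{0\}$. For the measure $\mu$ given by the claim we get $E=E(A_\mu)=\{0\}$, a contradiction.
\end{proof}

\subsection{\textbf{Section \ref{sec:diff}}}

\begin{proof}[\textbf{Proof of Theorem \ref{diff}}]
Let $h$ be the function attached to $p^{(q)}$, so that $|\partial_1^\alpha\partial_2^\beta p_w|\le h(w)$ for $|\alpha|,|\beta|\le q$. By the mean value inequality, $h$ also bounds the first order difference quotients that converge to these derivatives. Estimate \eqref{est} and dominated convergence give
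$$
P^{(q)}((x,\alpha),(y,\beta))v=\partial_1^\alpha\partial_2^\beta[P(x,y)v],
$$
and these functions are continuous by Lemma \ref{dilation}.

So each generator of $\cH_{P^{(q)}}$ has the form $(x,\alpha)\mapsto\partial^\alpha G(x)$ with $G\in C^q(U,\cH)$. Since $P^{(q)}$ is bounded, uniform convergence gives this form to every element of $\cH_{P^{(q)}}$. Restriction to $\alpha=0$ is therefore injective, and hence a unitary map onto $\cH_P$. In particular $\cH_P\subset C^q(U,\cH)$ and
\begin{equation}\label{sup}
\sup_{x\in U}\|\partial^\alpha G(x)\|\le C\|G\|_{\cH_P},\qquad|\alpha|\le q.
\end{equation}
Moreover, $P^{(q)}[\eta]$ is the squared norm on $\cH_P$ of the functional
$$
G\mapsto\sum_{|\alpha|\le q}\int_U\langle\partial^\alpha G,d\eta_\alpha\rangle .
$$

By the Hahn--Banach theorem and the vector valued Riesz theorem \cite[Theorem 3.1]{G20}, these are exactly the continuous functionals on $C_0^q(U,\cH)$. Those with $\eta$ of compact support are exactly the continuous functionals on $C^q(U,\cH)$. Such a functional is zero if and only if $\eta$ is trivial. To see this, expand $G$ in an orthonormal basis of $\cH$ and use dominated convergence, together with a cutoff function in the second case. A subspace is dense if and only if no nonzero continuous functional annihilates it, which proves (i). Item (ii) is Theorem \ref{suff}(iii) for $p^{(q)}$.
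\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{smooth}}]
By Bochner's theorem and polarization \cite{Neeb}, $K$ is a mixture of the kernels $e^{i(x-y)\cdot\xi}$ with respect to an admissible measure $\Lambda$. A finite nonnegative measure whose Fourier transform is of class $C^{2q}$ has finite moments of order $2q$. So Theorem \ref{diff} applies: $\cH_K\subset C^q(\R^m,\cH)$ and \eqref{sup} holds.

Let $\chi_\epsilon\in C_c^\infty(\R^m)$ be a standard mollifier. Translations act on $\cH_K$ as a unitary group that is weakly, hence strongly, continuous. Thus $G*\chi_\epsilon\in\cH_K$ and $G*\chi_\epsilon\to G$ in $\cH_K$, for every $G\in\cH_K$. If $\cH_K\subset C_0$, then $G*\chi_\epsilon\in C_0^q$, and \eqref{sup} gives $\cH_K\subset C_0^q$.

Let $K$ be universal and $g\in C^q(\R^m,\cH)$. Choose $G_n\in\cH_K$ converging locally uniformly to $g$. Then $G_n*\chi_\epsilon\to g*\chi_\epsilon$ in $C^q$ as $n\to\infty$, and $g*\chi_\epsilon\to g$ in $C^q$ as $\epsilon\to0$. So $K$ is $C^q$-universal. The same argument with uniform convergence treats $C_0^q$. The converses hold because $C^q$ is dense in $C$ and $C_0^q$ is dense in $C_0$.
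\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{radial}}]
Let $f(t)$ be $e^{-t^2}$, $(1-t)_+^{\ell-1}$ or $\Omega_{m+1}(t)$, in cases (a), (b) and (c) respectively. By \cite{Schoen} and \cite{Will}, $F_v(t)=\int_{[0,\infty)}f(wt)\,d\Lambda_v(w)$ for a unique finite nonnegative measure $\Lambda_v$. Since $f$ is real, uniqueness extends to complex measures. Hence the measure representing $\langle F(t)u,v\rangle$, obtained by polarization, is sesquilinear in $(u,v)$. As $0\le\Lambda_v(A)\le\|F(0)\|\|v\|^2$, the $\Lambda_v$ come from an admissible measure $\Lambda$; compare \cite[Lemmas 5.4 and 5.5]{G20}. Thus
$$
K=\Lambda(\{0\})+P,\qquad P(x,y)=\int_{(0,\infty)}f(w\|x-y\|)\,d\Lambda(w).
$$

The kernel $f(\|x-y\|)$ is positive definite on $\R^m$, by \cite{Askey} in case (b). So $K$ is positive definite, and by Lemma \ref{smooth} we may take $q=0$. In cases (a) and (b) the spectrum of $f(\|x-y\|)$ is $\R^m$, because its spectral density is real analytic and nonzero. In case (c) the spectrum is the projection of the unit sphere of $\R^{m+1}$, which is the closed unit ball. In every case it has interior points, so $f(\|x-y\|)$ is universal.

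Since $f(0)=1$ and $f$ vanishes at infinity, $F_v(t)\to\Lambda_v(\{0\})$ as $t\to\infty$. It follows that $F_v$ is nonconstant if and only if $\Lambda_v((0,\infty))>0$. So (iii) implies that $P$ is universal, by Theorem \ref{suff}(iii), and then so is $K$, because $K[\eta]\ge P[\eta]$. The implications (ii)$\Rightarrow$(i)$\Rightarrow$(iii) are immediate.

If $\cH_K\subset C_0$, every $F_v$ vanishes at infinity. Conversely, this condition gives $\Lambda(\{0\})=0$, so $K=P$ and $\cH_K\subset C_0$ by Lemma \ref{dilation}. The remaining assertions are now cases (a) and (b) of Theorem \ref{dil}(ii).
\end{proof}

\appendix
\section{\textbf{Integrals with respect to admissible measures}}\label{app}

We use Naimark's dilation theorem \cite[Appendix]{RN}: a weakly countably additive measure whose values are nonnegative operators has the form $\Lambda(A)=V^*\Pi(A)V$, where $V$ is bounded and $\Pi$ is a projection valued measure on another Hilbert space. Note that $h$ is lower semicontinuous, hence Borel. Functions on $\Omega$ are also regarded as functions on $\Omega\times\N$.

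\begin{lem}\label{dilation}
Let $p$ be a family and let $\Lambda$ be admissible.
\begin{enumerate}
\item[(i)] There are a measure $\sigma$ on $\Omega\times\N$, Radon on each $\Omega\times\{j\}$, and a bounded operator $V:\cH\to L^2(\sigma)$ such that
$$
\langle\Lambda(A)u,v\rangle=\int_{A\times\N}Vu\,\overline{Vv}\,d\sigma .
$$
\item[(ii)] There is $C$ with $\int(1+h)\,d\Lambda_v\le C\|v\|^2$ for all $v$. If $g$ is Borel and $g/(1+h)$ is bounded, the form $\int g\,Vu\,\overline{Vv}\,d\sigma$ defines a bounded operator $\int g\,d\Lambda$, and
\begin{equation}\label{est}
\Big\|\Big(\int g\,d\Lambda\Big)v\Big\|^2\le C\int\frac{|g|^2}{1+h}\,d\Lambda_v .
\end{equation}
\item[(iii)] The kernel $P$ is bounded, positive definite and strongly continuous, and $\cH_P\subset C(X,\cH)$. If $X=\R^m$ and every $p_w(\cdot,y)$ vanishes at infinity, then $\cH_P\subset C_0(\R^m,\cH)$.
\end{enumerate}
\end{lem}

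\begin{proof}
(i) Take a Naimark dilation and a dense sequence $(v_j)$ in $\cH$. Inductively, let $z_j$ be the component of $Vv_j$ orthogonal to $\mathcal K_1\oplus\dots\oplus\mathcal K_{j-1}$, and let $\mathcal K_j$ be the closed span of the vectors $\Pi(A)z_j$. These subspaces are mutually orthogonal and reduce $\Pi$, and their Hilbert sum contains $V\cH$. Put $\sigma_j(A)=\|\Pi(A)z_j\|^2$. Then $\sigma_j\le\Lambda_{v_j}$, so $\sigma_j$ is Radon. The map $\Pi(A)z_j\mapsto1_A$ identifies $\mathcal K_j$ with $L^2(\sigma_j)$, and $\Pi(A)$ with multiplication by $1_A$. Let $\sigma$ be $\sigma_j$ on $\Omega\times\{j\}$.

(ii) The operator $v\mapsto(1+h)^{1/2}Vv$ is closed and everywhere defined, so it is bounded. The rest is the Cauchy--Schwarz inequality in $L^2(\sigma)$.

(iii) Boundedness follows from (ii), since $|p_w|\le h(w)$. Positive definiteness follows from the formula
$$
\sum_{i,j}\langle P(x_i,x_j)u_j,u_i\rangle=\int\sum_{i,j}p_w(x_i,x_j)Vu_j\overline{Vu_i}\,d\sigma .
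$$
For continuity, apply \eqref{est} to $g(w)=p_w(x,y)-p_w(x',y')$. The integrand is at most $4h$, so its integral is uniformly small outside a suitable compact subset of $\Omega$. On that compact set, $g\to0$ uniformly as $(x',y')\to(x,y)$. Under the additional hypothesis, \eqref{est} and dominated convergence show that $P(\cdot,y)v$ vanishes at infinity. Both inclusions follow, because every element of $\cH_P$ is a uniform limit of finite sums of functions $P(\cdot,y)v$.
\end{proof}

\end{document}
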